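\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large In Tests for Complete Independence, Pairwise $P$-Values Can Be Combined as if They Were Independent}

\vspace{15pt}

{\small
\noindent{\bf Abstract.}
Suppose that $p$ independent variables are observed $n$ times, that each of the $p(p-1)/2$ pairs is tested for independence, and that the $P$-values are combined by a symmetric monotone rule. Schott's and Mao's statistics, the largest correlation, the methods of Fisher and Simes, and higher criticism are all of this form. We show that, as $n\to\infty$, the rejection probability is asymptotically the same as for independent $P$-values, uniformly over all such rules and all $p\ge2$. For permutation $P$-values this holds for arbitrary marginal distributions, with no moment condition, and for every pairwise statistic of bounded order. For Pearson correlations of normal vectors, the largest error over all rules and all dimensions lies between $c/n$ and $C(\log n)^2/n$. The results rest on a theorem for pairwise independent arrays, whose four-cycle condition is necessary as well as sufficient in the exchangeable case.
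}

\section{Introduction}

When there are more variables than observations, the likelihood ratio test for their independence is not available. Most tests designed for this situation work in two stages. A measure of association is computed for every pair of variables, and the values are then pooled. These values are dependent, so each choice of measure and of pooling method has needed its own limit theorem.

Let $(x_{k1},\dots,x_{kp})$, $1\le k\le n$, be i.i.d.\ random vectors, and let $X_i=(x_{1i},\dots,x_{ni})$ hold the observations on the $i$th variable. The hypothesis of complete independence is
\begin{equation}\label{H0}
H_0:\ X_1,\dots,X_p\ \mbox{are independent}.
\end{equation}
Put $N=p(p-1)/2$. Let $U_{ij}$ be a $P$-value for the pair $(X_i,X_j)$, and write $U=(U_{ij})_{j<i}$. By a \emph{rule} we mean a Borel rejection region $A\subset[0,1]^N$ with two properties. It is \emph{symmetric}, that is, invariant under all permutations of the $N$ coordinates. It is also \emph{monotone}: if $u\in A$ and $v\le u$ coordinatewise, then $v\in A$. The second property is the condition of Birnbaum (1954) for methods of combining tests. Let $V$ consist of $N$ independent uniform variables on $[0,1]$, and define
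\begin{equation}\label{Delta}
\Delta=\sup_{A\ \mathrm{a\ rule}}|P(U\in A)-P(V\in A)|.
\end{equation}
Thus $\Delta$ is the largest error in size that can result from ignoring the dependence. Throughout, $c$ and $C$ denote positive absolute constants.

Let $r_{ij}$ be the Pearson correlation of $X_i$ and $X_j$. For normal data, Schott (2005) and Mao (2014) introduced
\[
t_{np}=\sum_{j<i}r_{ij}^2\qquad\mbox{and}\qquad T_{np}=\sum_{j<i}\frac{r_{ij}^2}{1-r_{ij}^2},
\]
and proved asymptotic normality for $p$ proportional to $n$. Our starting point is the paper of Chang and Qi (2017). They showed that after a linear transformation both statistics are approximately $\chi^2_N$ as $n\to\infty$, with no restriction on $p$. This is the answer one would get from $N$ independent correlations, although the data consist of only $np$ numbers and $N$ may be far larger. It is natural to ask whether this is special to sums, or to normal data. Graphical methods have long treated a large set of correlations much like a random sample; see Hills (1969) and Schweder and Spj{\o}tvoll (1982).

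Many particular cases have been studied. The largest correlation is treated by Jiang (2004) and Cai and Jiang (2012), and its asymptotic independence from the sum by Li and Xue (2015) and Feng et al.\ (2022). Zhao and Ma (2026) obtain joint limits of extreme correlations and trimmed sums for normal data with $\log p=o(n^{1/2})$. Jiang and Pham (2025) prove that the empirical process of the inner products of uniform points on a sphere converges to a Brownian bridge. Sums or maxima of rank correlations and of distance covariances are treated by Leung and Drton (2018), Yao, Zhang and Shao (2018) and Drton, Han and Shi (2020). In the opposite direction, Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) show that the usual limit theorem for $t_{np}$ can fail for heavy-tailed data.

In this paper we prove that $\Delta\to0$ as $n\to\infty$, uniformly in $p$. With permutation $P$-values, nothing is assumed about the marginal distributions, and the pairwise statistic is almost arbitrary. For normal data we find the worst-case rate up to a logarithmic factor. Weak convergence of the empirical process would not be enough for this. A rule may change with $n$, and it may use all the scales between $1/N$ and $1$ at once, however many there are.

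Several tools are borrowed. Pairwise independence in arrays of this kind is classical; see Brown and Eagleson (1984). Our four-cycle coefficient is the one in the central limit theorems of Hall (1984) and de Jong (1987), and in the theory of quasirandom graphs (Chung, Graham and Wilson, 1989). We bound it by the multiplicity argument of Gowers (2008) and an argument of Aspnes et al.\ (1994). The main proof is a Lindeberg replacement of whole rows, carried out on unordered samples. Orthogonal expansions of unordered samples, with bounds like \eqref{prod} below, are developed by Han and Niles-Weed (2024). In the normal case a single row resembles the shuffled regression problem of Gong, Wu and Xu (2026).

Section~\ref{main} states the theorems, Section~\ref{ex} gives examples, and Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

We give a general criterion first, and then the results for permutation tests and for normal vectors.

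Let $w_1,\dots,w_p$ and $\xi_{ij}$, $j<i$, be independent random elements of standard Borel spaces, and let $U_{ij}=u_{ij}(w_i,w_j,\xi_{ij})$. We call the array \emph{regular} if each $U_{ij}$ is uniform on $[0,1]$ conditionally on $w_i$, and also conditionally on $w_j$. We call it \emph{exchangeable} if the $w_i$ are i.i.d., the $\xi_{ij}$ are i.i.d., and all $u_{ij}$ equal one function that is symmetric in its first two arguments.

For an interval $I\subset[0,1]$ of length $|I|>0$, let $K^I_{ij}$ be the integral operator with kernel
\[
g^I_{ij}(x,y)=P(U_{ij}\in I\mid w_i=x,\,w_j=y)-|I|.
\]
With $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm, define
\begin{equation}\label{kappa}
\kappa=\max_{j<i}\ \sup_I\ \frac{\|K^I_{ij}K^{I*}_{ij}\|_{\HS}}{|I|}.
\end{equation}
The square of the numerator is the four-cycle mean $E[g(w_i,w_j)g(w_i',w_j)g(w_i',w_j')g(w_i,w_j')]$, where $g=g^I_{ij}$ and primes denote independent copies.

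\begin{theorem}\label{general}
For every regular array with $p\ge2$ the following hold.

(i) $\Delta\le C(\kappa^2+1/p)^{1/7}$.

(ii) $\Delta\le\Omega(\kappa)$, where $\Omega$ is a universal nondecreasing function with $\Omega(x)\to0$ as $x\to0$.

(iii) If the array is exchangeable and $p\ge4$, then $\kappa\le C\Delta^{1/12}$.

\noindent In particular, along any sequence of regular exchangeable arrays with $p\ge4$, we have $\Delta\to0$ if and only if $\kappa\to0$.
\end{theorem}

We return to \eqref{H0}. The variables may take values in arbitrary standard Borel spaces and may have different distributions. Let $s_{ij}(X_i,X_j)$ be a real statistic that is unchanged when the same permutation of the $n$ observations is applied to both arguments. We say that it has \emph{order at most $d$}, where $d\ge1$, if for all $x,y$ the map $\pi\mapsto s_{ij}(x,\pi y)$ is a polynomial of degree at most $d$ in the entries of the permutation matrix of $\pi$. This includes every $U$- or $V$-statistic of order $d$, even if its kernel depends on the two marginal empirical distributions.

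Let $\mathcal G$ be the symmetric group $S_n$ or the alternating group $A_n$. The permutation $P$-value is
\begin{equation}\label{perm}
U_{ij}=\frac1{|\mathcal G|}\sum_{\pi\in\mathcal G}\Big(1\{s_{ij}(X_i,\pi X_j)>s_{ij}(X_i,X_j)\}+\xi_{ij}1\{s_{ij}(X_i,\pi X_j)=s_{ij}(X_i,X_j)\}\Big),
\end{equation}
where ties are broken by independent uniform variables $\xi_{ij}$.

\begin{theorem}\label{permutation}
Assume \eqref{H0}. Suppose either that $\mathcal G=S_n$ and every $s_{ij}$ has order at most $d$, or that $\mathcal G=A_n$ and the $s_{ij}$ are arbitrary, in which case put $d=1$. Then
\[
\Delta\le C\Big(\frac{d^2}{n}+\frac1p\Big)^{1/7}\qquad\mbox{and}\qquad \Delta\le\Omega\Big(\frac{Cd}{\sqrt n}\Big).
\]
Hence, for fixed $d$, $\Delta\to0$ as $n\to\infty$, uniformly over $p\ge2$, the marginal distributions and the statistics.
\end{theorem}

The theorem also holds for Monte Carlo $P$-values. For these, the average in \eqref{perm} is taken over the identity and any fixed number of uniform random elements of $\mathcal G$, drawn independently for each pair.

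We do not claim that the exponent $1/7$ is sharp. For normal data the rate can be determined almost exactly.

\begin{theorem}\label{normal}
Assume \eqref{H0}, with normal data and $n\ge3$. Let $U_{ij}$ be the $P$-value of the usual two-sided $t$-test based on $r_{ij}$. Then
\[
\frac cn\le\sup_{p\ge2}\Delta\le\frac{C(\log n)^2}{n}.
\]
\end{theorem}

Let $\chi^2_\alpha(k)$ be the upper $\alpha$ point of $\chi^2_k$, and let $U_{(1)}\le\dots\le U_{(N)}$ be the ordered $P$-values. Each of the following rules has size exactly $\alpha$ for independent $P$-values:
\begin{align}
\mathcal R_1(\alpha)&=\Big\{\sum_{j<i}\chi^2_{U_{ij}}(1)\ge\chi^2_\alpha(N)\Big\},\label{R1}\\
\mathcal R_2(\alpha)&=\Big\{-2\sum_{j<i}\log U_{ij}\ge\chi^2_\alpha(2N)\Big\},\\
\mathcal R_3(\alpha)&=\big\{U_{(k)}\le k\alpha/N\ \mbox{for some }k\big\}.
\end{align}
In the setting of Theorem~\ref{permutation} or Theorem~\ref{normal}, each is therefore a test of \eqref{H0} with size $\alpha+o(1)$, uniformly in $p$.

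\section{Examples}\label{ex}

\noindent{\it Normal data.} The statistics $t_{np}$ and $T_{np}$ are sums of decreasing functions of the $U_{ij}$. By Theorem~\ref{normal}, their distribution functions are within $C(\log n)^2/n$ of those of the corresponding sums of $N$ i.i.d.\ terms. The theorems of Chang and Qi (2017) thus reduce to classical facts about i.i.d.\ sums. The same bound holds for $\sum_{j<i}f(|r_{ij}|)$ with any monotone $f$, which may depend on $n$ and $p$.

\medskip
\noindent{\it Arbitrary data.} The squared Pearson and Spearman correlations, squared distance covariance, the Hilbert--Schmidt independence criterion and the contingency chi-square statistic have order at most $2$. The square of Kendall's tau has order at most $4$, and Hoeffding's $D$ has order at most $5$. With $s_{ij}=r_{ij}^2$, the region \eqref{R1} is a version of Schott's test whose $\chi^2_N$ calibration is valid for every $p$, however heavy the tails.

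\medskip
\noindent{\it Other rules and joint laws.} Higher criticism, the one-sided Berk--Jones statistic, the Cauchy combination and sums of the $k$ largest scores all define rules. Unions and intersections of rules are rules, so joint distribution functions are covered as well. For instance, let $Q$ be the sum in \eqref{R1}. The classical result for i.i.d.\ variables gives
\[
P\big(Q\le N+x\sqrt{2N},\ NU_{(1)}>y\big)\to\Phi(x)e^{-y},\qquad y\ge0,
\]
whenever $n,p\to\infty$, at any relative rate.

\medskip
\noindent{\it The assumptions are needed.} For normal data with $p\ge n$ we have $\det(r_{ij})=0$. Hence $U$ lies in a symmetric set of Lebesgue measure zero, and monotonicity cannot be dropped.

Next take normal data with $n$ fixed and $p\to\infty$, and put $t=p^{-5/4}$. Consider the monotone event that $\max(U_{ij},U_{jk},U_{ik})\le t$ for some triple. For independent $P$-values its probability is at most $p^3t^3\to0$. Its true probability tends to one: the sphere of standardized samples can be cut into $O(1/t)$ pieces within which all $P$-values are at most $t$, and $p^3t^2\to\infty$. So symmetry cannot be dropped.

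Finally, take continuous data and $\mathcal G=S_n$, and let $s_{ij}$ be the sign of the permutation of relative ranks. Then $s_{ij}=\epsilon_i\epsilon_j$ with independent random signs, and the number of $P$-values below $1/2$ is a linear function of $(\sum\epsilon_i)^2$. So some restriction on the statistics is needed when $\mathcal G=S_n$.

\section{Proofs}\label{proofs}

We begin with three lemmas. All arrays are regular, and pairs $(i,j)$ are viewed as edges of a graph.

The kernel $g^I_{ij}+|I|$ takes values in $[0,1]$ and has mean $|I|$ in each variable. Hence $\|K^I_{ij}\|_{\mathrm{op}}\le|I|$ and $E\,g^I_{ij}(x,w_j)^2\le|I|$ for almost every $x$. In particular $\|K^I_{ij}\|_{\HS}^2\le|I|$, and
\begin{equation}\label{basic}
\|K^I_{ij}K^{I*}_{ij}\|_{\HS}\le|I|\min(\kappa,|I|^{1/2}).
\end{equation}
The factor $|I|^{1/2}$ is summable over dyadic scales. This is why no condition on $p$ will be needed.

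For an interval $J$ put $S(J)=\#\{(i,j):U_{ij}\in J\}-N|J|$. Let $\osc_U(I)$ be the supremum of $|S(J)|$ over intervals $J\subset I$.

\begin{lemma}\label{moments}
Entries indexed by the edges of a forest are independent. If $q\ge4$ is even and $N|I|\ge1$, then $E\,\osc_U(I)^q\le C_q(N|I|)^{q/2}$.
\end{lemma}

\noindent{\bf Proof.}
Suppose a vertex of a graph lies on only one edge. By regularity, the entry on that edge is independent of the collection of all other entries of the graph. The first claim follows by induction.

Expand $ES(J)^q$ as a sum over multigraphs with $q$ edges. Terms with a vertex of degree one vanish. The others have $v\le q$ vertices, and there are at most $C_qp^v$ of them for each $v$. Each has a spanning forest with at least $v/2$ edges. The centered indicators are bounded by $1$ and have absolute mean at most $\min(1,2|J|)$, so such a term is at most $(2|J|)^{v/2}$ in absolute value. Therefore $ES(J)^q\le C_q(N|J|)^{q/2}$ when $N|J|\ge1$.

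Let $r$ be the largest integer with $2^{-r}N|I|\ge1$. For $0\le a\le r$, cut $I$ into $2^a$ equal pieces, and let $M_a$ be the maximum of $|S|$ over them. Then $\|M_a\|_q\le C_q2^{a/q-a/2}(N|I|)^{1/2}$. Every $J\subset I$ lies between two intervals made of pieces of level $r$ whose lengths differ by at most $4/N$. Each of these is a disjoint union of at most two pieces from each level. Hence $\osc_U(I)\le4+2\sum_aM_a$, and the lemma follows. \hfill$\blacksquare$

\medskip
We shall work with signed measures on finite multisets. Write $\|\cdot\|$ for the total variation norm and $*$ for convolution under union of multisets, so that $\|\alpha*\beta\|\le\|\alpha\|\,\|\beta\|$. If $\nu$ is a probability measure on a finite set or on $[0,1]$, then $\nu^{*L}$ is the law of an unordered i.i.d.\ sample of size $L$.

Let $\gamma$ be a signed measure on $k$-tuples with density $f$ with respect to $\nu^{\otimes k}$. Let $\|\gamma\|_\nu$ be the norm of $f$ in $L^2(\nu^{\otimes k})$, let $\bar\gamma$ be the symmetrization of $\gamma$, and let $[\gamma]$ be its image on multisets. Then $\|\bar\gamma\|_\nu\le\|\gamma\|_\nu$. We call $\gamma$ \emph{degenerate} if $f$ has mean zero in each variable.

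\begin{lemma}\label{dilute}
If $\gamma_k$ is a degenerate measure on $k$-tuples for $1\le k\le L$, then
\[
\Big\|\sum_k[\gamma_k]*\nu^{*(L-k)}\Big\|^2\le\sum_k\binom Lk^{-1}\|\bar\gamma_k\|_\nu^2 .
\]
\end{lemma}

\noindent{\bf Proof.}
Let $f_k$ be the density of $\bar\gamma_k$. The measure on the left is the image of the measure on $L$-tuples whose density with respect to $\nu^{\otimes L}$ is $\sum_k\binom Lk^{-1}\sum_{|S|=k}f_k(y_S)$. The summands are orthogonal, and the $L^1$ norm is at most the $L^2$ norm. \hfill$\blacksquare$

\medskip
Fix a partition of $[0,1]$ into finitely many intervals $I_b$, called cells, and put $\mu(b)=|I_b|$. Row $\ell$ consists of $U_{\ell+1,1},\dots,U_{\ell+1,\ell}$, for $1\le\ell<p$. Let $\rho_\ell$ be the conditional law of the multiset of its cell labels given $w_1,\dots,w_\ell$. For a probability $\nu>0$ on the labels, put
\[
\Lambda_\nu=\sum_b\frac{\mu(b)}{\nu(b)},\qquad
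\varepsilon_\nu=\max_{j<i}\Big\|\sum_b\frac{K^{I_b}_{ij}K^{I_b*}_{ij}}{\nu(b)}\Big\|_{\HS}.
\]
The next lemma says that a row is hard to tell from an i.i.d.\ row once it is mixed with enough independent points.

\begin{lemma}\label{row}
If $p\Lambda_\nu\le L/4$, then $E\|(\rho_\ell-\mu^{*\ell})*\nu^{*L}\|\le2\varepsilon_\nu p/L$.
\end{lemma}

\noindent{\bf Proof.}
Put $i=\ell+1$. Given $w_1,\dots,w_i$, the labels in the row are independent with laws $\mu+g_j$, where $g_j(b)=g_{ij}^{I_b}(w_i,w_j)$. Expanding the product gives
\begin{equation}\label{expand}
\rho_\ell-\mu^{*\ell}=\sum_{k=2}^\ell[\gamma_k]*\mu^{*(\ell-k)},\qquad
\gamma_k=\sum_{|S|=k}\gamma_S,\quad \gamma_S=E\Big(\bigotimes_{j\in S}g_j\,\Big|\,w_1,\dots,w_\ell\Big).
\end{equation}
The term $k=1$ vanishes by regularity, and each $\gamma_S$ is degenerate because $\sum_bg_j(b)=0$. Again by regularity, $\gamma_S$ has mean zero in $w_j$ for every $j\in S$. So the $\gamma_S$ are orthogonal in expectation, and the same is true of the $\bar\gamma_S$.

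Let $w_i'$ be an independent copy of $w_i$, and let $R_j$ be the kernel of $\sum_bK^{I_b}_{ij}K^{I_b*}_{ij}/\nu(b)$ evaluated at $(w_i,w_i')$. Then $E\|\gamma_S\|_\nu^2=E\prod_{j\in S}R_j$. Since $|R_j|\le\Lambda_\nu$ and $ER_j^2\le\varepsilon_\nu^2$,
\[
E\|\gamma_k\|_\nu^2\le\binom\ell k\varepsilon_\nu^2\Lambda_\nu^{k-2}.
\]
Apply Lemma~\ref{dilute} to each $[\gamma_k]*\nu^{*L}$ separately, and use $\binom\ell k/\binom{L+k}k\le(p/L)^k$. The expectation in the lemma is then at most $\varepsilon_\nu\sum_{k\ge2}(p/L)^{k/2}\Lambda_\nu^{k/2-1}\le2\varepsilon_\nu p/L$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem~\ref{general}.}

\noindent(i) Let $\delta_0$ be a sufficiently small absolute constant. Suppose that $\delta\le\delta_0$ and $p\ge\delta^{-7}$; in particular $p$ is large. For the partition of Step 1 we shall prove
\begin{equation}\label{key}
\Delta\le C\delta+C\varepsilon_\mu\log(1/\delta).
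\end{equation}
It is enough to bound $P(U\in A)-P(V\in A)$ from above. The lower bound then follows by using the array $1-U$ and the rule $\{1-u:u\notin A\}$, since the partition is symmetric about $1/2$.

\medskip
\textit{Step 1. The partition.} Put $\tau(t)=\min(t,1-t)$. Let $k_0$ be the least integer with $N2^{-k_0}\le\delta$, so that $k_0\le C\log p$. For $1\le k\le k_0$, shell $k$ is the set $\{2^{-k-1}<\tau\le2^{-k}\}$. Cut each of its two halves into
\[
B_k=\lceil k^4\delta^{-9/4}\rceil
\]
equal cells. The two remaining intervals, next to $0$ and $1$, are the end cells.

Let $\omega$ be the probability measure with density proportional to $\tau^{1/8}$. We use the same letter for the induced law on labels. Put $M=\lceil\delta^{9/4}N\rceil$. We have $\mu(b)/\omega(b)\le C2^{k/8}$ in shell $k$, and the same with $k=k_0$ in the end cells. Therefore
\[
\Lambda_\mu\le Ck_0^5\delta^{-9/4},\qquad \Lambda_\omega\le Ck_0^4\delta^{-9/4}(N/\delta)^{1/8}.
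\]
By \eqref{basic},
\begin{equation}\label{eps}
\varepsilon_\omega\le C\sum_k2^{k/8}(B_k2^{-k})^{1/2}\le C\delta^{-9/8},\qquad
\varepsilon_\mu\le C\sum_kB_k\min(\kappa,2^{-k/2})\le C\delta^{-9/4}\kappa^{19/20}.
\end{equation}

\textit{Step 2. Replacing the rows.} Let $\mathcal L$ be the law of the multiset of all $N$ labels, and let $L_\ell=N-\binom{\ell+1}2$ be the number of entries after row $\ell$. Replace the rows by i.i.d.\ rows one at a time, starting with the last. Conditioning each time on $w_1,\dots,w_\ell$ and the earlier rows, we get
\begin{equation}\label{tele}
\|(\mathcal L-\mu^{*N})*\omega^{*M}\|\le\sum_{\ell=1}^{p-1}E\|(\rho_\ell-\mu^{*\ell})*\mu^{*L_\ell}*\omega^{*M}\|.
\end{equation}
Write $a=p-1-\ell$, so that $L_\ell\ge ap/2$.

If $a\ge\delta^{9/2}p$, then $p\Lambda_\mu/L_\ell\le Ck_0^5p^{-1/28}\le1/4$. Lemma~\ref{row} with $\nu=\mu$ bounds the term by $4\varepsilon_\mu/a$. These terms sum to at most $C\varepsilon_\mu\log(1/\delta)$.

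For the remaining rows use $\nu=\omega$ and $L=M$. This is allowed because
\[
p\Lambda_\omega/M\le Ck_0^4\delta^{-37/8}p^{-3/4}\le Ck_0^4p^{-5/56}\le1/4.
\]
These terms sum to at most $C\delta^{9/2}p^2\varepsilon_\omega/M\le C\delta$.

So \eqref{tele} is bounded by the right side of \eqref{key}. Let $Y$ and $Y'$ be i.i.d.\ samples of size $M$ from $\omega$, with $Y$ independent of $U$ and $Y'$ independent of $V$. We can couple $(U,Y)$ with $(V,Y')$ so that, outside an event of at most that probability,
\begin{equation}\label{couple}
N_U(s)+N_Y(s)=N_V(s)+N_{Y'}(s)\quad\mbox{at every endpoint $s$ of a cell}.
\end{equation}
Here $N_U(s)$ is the number of entries of $U$ in $[0,s]$, and similarly for the other samples.

\medskip
\textit{Step 3. Fluctuations.} Put
\[
v_k=N2^{-k-1}/B_k,\qquad y_k=\delta(N2^{-k})^{1/2}/k .
\]
Thus $v_k$ is the expected count in a cell of shell $k$, and $v_k/y_k^2\le\delta^{1/4}k^{-2}$. Call the shell \emph{inner} if $v_k\ge y_k$, and \emph{outer} otherwise. In an inner shell $v_k\ge y_k\ge1$. In an outer shell $2^{-k}\le\tau_*:=16k_0^6\delta^{-5/2}/N$. For a cell $I$, let $I^+$ be $I$ extended to the right by $12|I|$, within $[0,1]$.

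With probability at least $1-C\delta$ the following three statements hold.

\smallskip
\noindent(a) The end cells contain no entry of $U$ or $V$.

\noindent(b) The set $\{\tau\le\tau_*\}$ contains no point of $Y$ or $Y'$.

\noindent(c) For every inner shell $k$ and each of its cells $I$, we have $\osc_U(I)\le y_k$ and $\osc_V(I^+)\le y_k$. Moreover $|N_Y(t)-M\omega[0,t]|\le y_k$ whenever $\tau(t)\le2^{-k}$, and the same holds for $Y'$.

\smallskip
Indeed, (a) fails with probability at most $2\delta$. Statement (b) fails with probability at most
\[
CM\tau_*^{9/8}\le Ck_0^7\delta^{-9/16}p^{-1/4}\le C\delta.
\]
Each supremum in (c) has $26$th moment at most $Cv_k^{13}$. For $U$, and for the regular array $V$, this is Lemma~\ref{moments}. For $Y$, apply Doob's inequality to the martingale $(N_Y(t)-M\omega[0,t])/\omega(t,1]$ on $[0,2^{-k}]$, and use the usual bound for binomial moments together with $M\omega[0,2^{-k}]\le Cv_k$. The interval $[1-2^{-k},1]$ is symmetric. So (c) fails with probability at most $C\sum_kB_k(\delta^{1/4}k^{-2})^{13}\le C\delta$.

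\medskip
\textit{Step 4. Monotonicity.} Define
\[
F(t)=t+h(t),\qquad h=\min\Big\{\frac\tau4,\ \frac{12\,\delta\,(\tau/N)^{1/2}}{\log_2(1/\tau)}\Big\}.
\]
Then $|h'|\le2h/\tau\le1/2$ almost everywhere, so $F$ is a strictly increasing distribution function on $[0,1]$. Also
\[
N\int_0^1h'(t)^2\,dt\le C\delta^2\int_0^{1/2}\frac{dt}{t\log^2(1/t)}\le C\delta^2.
\]
The sample $V^*=(F^{-1}(V_{ij}))$ is i.i.d.\ with density $1+h'$. Its chi-square divergence from $V$ is $(1+\int h'^2)^N-1$, so
\begin{equation}\label{shift}
|P(V^*\in A)-P(V\in A)|\le C\delta.
\end{equation}
On the shells $N\tau\ge\delta/4$, so the minimum defining $h$ is its second term. Hence $4y_k\le Nh\le12y_k$ on shell $k$.

We claim that \eqref{couple} and (a)--(c) imply
\begin{equation}\label{dom}
N_U(t)\le N_V(F(t))\quad\mbox{for all }t.
\end{equation}
In the end cells this follows from (a). Suppose $t$ lies in a cell of an outer shell, with right endpoint $s$. Then $N(s-t)\le v_k<y_k$, so $s\le F(t)$. By (b) and \eqref{couple}, $N_U(s)=N_V(s)$, which gives \eqref{dom}. Suppose finally that $t$ lies in a cell $I$ of an inner shell, with left endpoint $s$. Then $F(t)\in I^+$, and (c) and \eqref{couple} give
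\[
N_U(t)\le N_V(s)+N(t-s)+3y_k\le N_V(s)+N(F(t)-s)-y_k\le N_V(F(t)).
\]

By \eqref{dom}, each order statistic of $V^*$ is at most the corresponding order statistic of $U$. Since $A$ is a rule, $U\in A$ then implies $V^*\in A$. Together with \eqref{shift} this proves \eqref{key}.

Now take $\delta=(\kappa^2+1/p)^{1/7}$. If $\delta>\delta_0$ there is nothing to prove. Otherwise $p\ge\delta^{-7}$ and $\kappa\le\delta^{7/2}$. Then \eqref{eps} gives $\varepsilon_\mu\le C\delta^{43/40}$, and (i) follows from \eqref{key}.

\medskip
\noindent(ii) In view of (i), it is enough to treat each fixed $p$. The probability that $U$ lies in a box $\prod I_{ij}$ is $E\prod(|I_{ij}|+g^{I_{ij}}_{ij}(w_i,w_j))$. Replace the factors by $|I_{ij}|$ one at a time. Given all $w_k$ with $k\ne i,j$, the other factors form a function of $w_i$ times a function of $w_j$, both bounded by $1$. So each replacement costs at most $\|K^{I_{ij}}_{ij}\|_{\mathrm{op}}\le\kappa^{1/2}$.

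Cut $[0,1]^N$ into $B^N$ equal boxes. They lie on at most $NB^{N-1}$ diagonals with direction $(1,\dots,1)$. On each diagonal at most one box meets both $A$ and its complement. Hence $\Delta\le N/B+NB^N\kappa^{1/2}$ for every $B$, which proves (ii).

\medskip
\noindent(iii) Fix $t$. Let $K=K^{[0,t]}_{21}$, which is self-adjoint, and put $S=N_U(t)-Nt$ and $S_0=N_V(t)-Nt$. Expand their moments as in Lemma~\ref{moments}. Terms supported on forests agree, and terms with a vertex of degree one vanish. A centered indicator $Z$ satisfies $Z^2=(1-2t)Z+t(1-t)$. Hence
\[
ES^3-ES_0^3=6\binom p3\tr K^3,\qquad
ES^4-ES_0^4=36\binom p3(1-2t)\tr K^3+72\binom p4\tr K^4.
\]
So $72\binom p4\tr K^4=E\psi(S)-E\psi(S_0)$, where $\psi(x)=x^4-6(1-2t)x^3$.

The distribution functions of $S$ and $S_0$ differ by at most $\Delta$. By Lemma~\ref{moments}, $S/p$ and $S_0/p$ have bounded eighth moments. Integration by parts gives
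\[
\tr K^4\le C\int(1+|x|^3)\min(\Delta,x^{-8})\,dx\le C\Delta^{1/2}.
\]
By the triangle inequality for the Schatten $4$-norm, $\|K^I_{21}K^{I*}_{21}\|_{\HS}\le C\Delta^{1/4}$ for every interval $I$. By \eqref{basic} the same norm is at most $|I|^{3/2}$. A weighted geometric mean of the two bounds is $C\Delta^{1/12}|I|$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem~\ref{permutation}.}
We may assume $n\ge6$. Let $w_1,\dots,w_p$ be independent uniform elements of $\mathcal G$. Under \eqref{H0}, replacing each $X_i$ by $w_iX_i$ does not change the law of the data. We make this replacement and condition on the $X_i$. By Theorem~\ref{general}, it suffices to show that the resulting array is regular with $\kappa^2\le Cd^2/n$.

\medskip
\textit{Step 1. Regularity.} Fix a pair and put $\sigma(\pi)=s_{ij}(X_i,\pi X_j)$. Then $s_{ij}(w_iX_i,\pi w_jX_j)=\sigma(w_i^{-1}\pi w_j)$. So $U_{ij}$ is the randomized upper tail probability of $\sigma(w_i^{-1}w_j)$ under the uniform law on $\mathcal G$. The element $w_i^{-1}w_j$ is uniform given either $w_i$ or $w_j$, so the array is regular.

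In the Monte Carlo version, the elements $w_i^{-1}\pi w_j$ for the sampled $\pi$ are uniform and independent of all the $w$'s, and we include them in $\xi_{ij}$. In both versions $U_{ij}$ is uniform given $w_i$ or $w_j$, and is a nonincreasing function of $\sigma(w_i^{-1}w_j)$ for fixed $\xi_{ij}$.

\medskip
\textit{Step 2. Multiplicities.} The kernel of $K=K_{ij}^I$ has the form $f(x^{-1}y)$. So $KK^*$ commutes with left translations, and its eigenspaces are representations of $\mathcal G$. It annihilates constants and has trace at most $|I|$. If $\mathcal G=S_n$, the sign is an eigenfunction with eigenvalue $\beta^2$, where $\beta=E[f(\pi)\sgn\pi]$ and $|\beta|\le|I|$. If $\mathcal G=A_n$, put $\beta=0$.

For $n\ge6$, every irreducible representation of $\mathcal G$ other than the trivial and sign representations has dimension at least $n-1$. So each remaining eigenvalue has multiplicity at least $n-1$, and is therefore at most $|I|/(n-1)$. It follows that
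\[
\|KK^*\|_{\HS}^2\le|I|^2\Big(\frac1{n-1}+\beta^2\Big).
\]
This settles the case $\mathcal G=A_n$.

\medskip
\textit{Step 3. The sign.} The function $P(U_{ij}\le t\mid w_i^{-1}w_j=\pi)$ is nondecreasing in $\sigma(\pi)$ with values in $[0,1]$. It is thus a convex combination of indicators $1\{\sigma(\pi)>z\}$, where $z$ is not a value of $\sigma$. So it suffices to show that $|E[1\{\sigma(\pi)>z\}\sgn\pi]|\le Cd/\sqrt n$.

Put $r=\lfloor n/2\rfloor$. Identify a coset of the subgroup generated by $(1\,2),(3\,4),\dots$ with $\{-1,1\}^r$. On this coset $\sgn\pi=\pm\chi$, where $\chi$ is the product of the coordinates, and $Q=\sigma-z$ is a polynomial of degree at most $d$ with no zeros.

We now follow Aspnes et al.\ (1994). Suppose the set $\{Q\chi<0\}$ had fewer than $\sum_{a<(r-d)/2}\binom ra$ points. Some nonzero multilinear polynomial $R$ of degree less than $(r-d)/2$ would vanish on it. Then $QR^2\chi$ would be nonnegative and not identically zero. But its mean is zero, because $QR^2$ has degree less than $r$. Hence $P(Q\chi<0)\ge1/2-Cd/\sqrt n$. The same holds for $-Q$, so $|E[\chi\,\mathrm{sign}(Q)]|\le Cd/\sqrt n$. Averaging over cosets gives $|\beta|\le Cd/\sqrt n$. \hfill$\blacksquare$

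\bigskip
\noindent{\bf Proof of Theorem~\ref{normal}.}
Put $m=n-1$. We may write $r_{ij}=\langle w_i,w_j\rangle$, with the $w_i$ independent and uniform on the unit sphere of $\mathbb R^m$. The array is regular by rotation invariance.

For the lower bound, fix $n$ and let $p\to\infty$. The statistic $t_{np}$ is a linear function of the statistic of Bingham (1974). After standardization it converges to a standardized $\chi^2_f$ variable, with $f=(m-1)(m+2)/2$. The corresponding sum of $N$ i.i.d.\ terms has the same mean and is asymptotically normal. Hence $\sup_p\Delta\ge P(\chi^2_f\le f)-1/2\ge cf^{-1/2}\ge c/n$.

For the upper bound we may assume that $n$ is large.

\medskip
\textit{Step 1. A sharper bound for one row.} Take any partition, with $B$ cells. For $L\ge0$ put $\theta=\ell/(\ell+L)$. We show that
\begin{equation}\label{sharp}
\varepsilon_\mu\le C/m,\qquad\mbox{and}\qquad E\|(\rho_\ell-\mu^{*\ell})*\mu^{*L}\|\le C\theta/m\quad\mbox{if }\theta B\le m/10.
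\end{equation}
Let $w,w',x$ be independent uniform points of the sphere. Put $z=\langle w,w'\rangle$, and define the matrix
\[
D_{bb'}=\frac{E\big(g^{I_b}(w,x)\,g^{I_{b'}}(w',x)\mid w,w'\big)}{\sqrt{\mu(b)\mu(b')}}.
\]
Let $G_a$ be the Gegenbauer polynomials of the sphere, normalized by $G_a(1)=1$. We use two standard formulas (Atkinson and Han, 2012, Chapter 2). The Funk--Hecke formula gives
\[
E\big(G_a(\langle w,x\rangle)G_{a'}(\langle w',x\rangle)\mid w,w'\big)=1\{a=a'\}\,G_a(z)\,E\,G_a(\langle w,x\rangle)^2.
\]
The $P$-value is an even function of the correlation. So $D$ is a compression of a self-adjoint operator with eigenvalues $0,G_2(z),G_4(z),\dots$. Laplace's formula states that $G_a(z)=E_s(z+\mathrm is\sqrt{1-z^2})^a$, where $s$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. Thus $|G_{2a}(z)|\le E_s\{1-(1-z^2)(1-s^2)\}^a$. Since $E(1-s^2)^{-1}=(m-3)/(m-4)$, the eigenvalues $\lambda_b$ of $D$ satisfy
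\[
\max_b|\lambda_b|\le1-\frac{1-z^2}2,\qquad \sum_b|\lambda_b|\le\Sigma:=\frac{z^2+1/(m-4)}{1-z^2}.
\]
The density of $z$ is at most $\sqrt m\,(1-z^2)^{(m-3)/2}$. Hence $\varepsilon_\mu^2=E(\tr D)^2\le E\Sigma^2\le C/m^2$.

In \eqref{expand}, $E\|\bar\gamma_S\|_\mu^2$ is the expected trace of $D^{\otimes k}$ on symmetric tensors. This equals $EH_k(\lambda)$, where $H_k$ is the complete homogeneous symmetric polynomial. We have $\binom\ell k/\binom{\ell+L}k\le\theta^k$ and $H_k(|\lambda|)\le\Sigma^2H_{k-2}(|\lambda|)$. So Lemma~\ref{dilute} gives
\begin{equation}\label{prod}
E\|(\rho_\ell-\mu^{*\ell})*\mu^{*L}\|^2\le\sum_{k\ge2}\theta^kEH_k(|\lambda|)\le\theta^2E\Big[\Sigma^2\prod_b(1-\theta|\lambda_b|)^{-1}\Big].
\end{equation}
If $|z|\le1/2$, then $\Sigma\le1/2$ and the product is at most $2$. If $|z|>1/2$, use $1-\theta y\ge(1-y)^\theta$ to bound the expression in brackets by $\{2/(1-z^2)\}^{2+m/10}$. This range contributes at most $C\sqrt m\,2^{m/10}(3/4)^{2m/5}$ to the expectation, which is exponentially small. This proves \eqref{sharp}.

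If $p\ge n^7$, then \eqref{key} with $\delta=1/n$ gives $\Delta\le C(\log n)/n$. From now on let $p<n^7$. As \eqref{sharp} also holds for $1-U$, it again suffices to bound $P(U\in A)$ from above.

\medskip
\textit{Step 2. Lowering the $P$-values.} We work on the scale $\log\{t/(1-t)\}$ and give each row its own partition. For row $\ell$ put $B_\ell=\lfloor m(p-\ell)/20\rfloor$. Cut $[-15\log n,15\log n]$ into $B_\ell-2$ cells of equal width $\eta_\ell$, and add two end cells. Then
\[
\eta_\ell\le\frac{C\log n}{n(p-\ell)},\qquad \eta:=\max_\ell\eta_\ell\le\frac{C\log n}n .
\]
Replace each entry of row $\ell$ by an independent draw from Lebesgue measure on $[0,1]$ conditioned on the cell of that entry. Then move it down by $\eta_\ell$ on the new scale. Call the result $\tilde U$.

Unless some entry of $U$ lies in an end cell, which has probability at most $2/n$, we have $\tilde U\le U$. So $P(U\in A)\le P(\tilde U\in A)+2/n$. An entry of row $\ell$ of $\tilde U$ has a law $\nu_\ell$ whose density on $[0,1]$ lies between $e^{-\eta_\ell}$ and $e^{\eta_\ell}$.

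\medskip
\textit{Step 3. Replacing the rows.} As in \eqref{tele}, replace row $\ell$ of $\tilde U$ by an i.i.d.\ sample from $\nu_\ell$, starting with the last row. We have $\nu_i\ge(1-2\eta)\nu_\ell$ for all $i$. So the law of the $L_\ell$ entries already replaced is a mixture of measures of the form $\nu_\ell^{*L}*\alpha$, where $\alpha$ is a probability measure and $L$ is binomial with parameters $L_\ell$ and $1-2\eta$.

Since $L_\ell\ge\ell(p-1-\ell)$, the inequality $L\ge L_\ell/2$ implies $\theta\le2/(p-\ell)$ and $\theta B_\ell\le m/10$. The operation of Step 2 is a Markov kernel that sends the law $\mu$ on labels to $\nu_\ell$, and it cannot increase total variation. By \eqref{sharp}, the replacement therefore costs at most
\[
\frac{C}{m(p-\ell)}+2P(L<L_\ell/2).
\]
The last probability is zero for $\ell=p-1$. For the other rows $L_\ell\ge p-1$, and it is at most $2^{L_\ell}(2\eta)^{(L_\ell+1)/2}\le(8\eta)^{p/2}$. Summing over $\ell$, we find that the law of the multiset $\tilde U$ is within $C(\log n)/n$ of $\nu_1^{*1}*\dots*\nu_{p-1}^{*(p-1)}$.

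\medskip
\textit{Step 4. Removing the shifts.} Write the $N$ densities in this product as $1+f_e$, and let $\bar a$ be the average of the norms $\|f_e\|_2$. Then
\[
\sqrt N\,\bar a\le N^{-1/2}\sum_\ell2\ell\eta_\ell\le C(\log n)^2/n.
\]
Expand the product about Lebesgue measure. The term of degree $k$ is degenerate, and by Maclaurin's inequality its norm is at most $\binom Nk\bar a^k$. By Lemma~\ref{dilute}, the product is within $\{(1+\bar a^2)^N-1\}^{1/2}\le C(\log n)^2/n$ of the law of the multiset $V$. Since $A$ is symmetric, $P(U\in A)\le P(V\in A)+C(\log n)^2/n$. \hfill$\blacksquare$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aspnes, J., Beigel, R., Furst, M. and Rudich, S. (1994). The expressive power of voting polynomials. {\it Combinatorica} 14.
\item Atkinson, K. and Han, W. (2012). {\it Spherical Harmonics and Approximations on the Unit Sphere}. Springer.
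\item Bingham, C. (1974). An antipodally symmetric distribution on the sphere. {\it Ann. Statist.} 2.
\item Birnbaum, A. (1954). Combining independent tests of significance. {\it J. Amer. Statist. Assoc.} 49.
\item Brown, T. C. and Eagleson, G. K. (1984). A useful property of some symmetric statistics. {\it Amer. Statist.} 38.
\item Cai, T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. {\it J. Multivariate Anal.} 107.
\item Chang, S. and Qi, Y. (2017). On tests for complete independence of normal random vectors. arXiv preprint.
\item Chen, H., Pan, G. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.
\item Chung, F., Graham, R. and Wilson, R. (1989). Quasi-random graphs. {\it Combinatorica} 9.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\it Probab. Theory Related Fields} 75.
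\item Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. {\it Ann. Statist.} 48.
\item Feng, L., Jiang, T., Liu, B. and Xiong, W. (2022). Max-sum tests for cross-sectional independence of high-dimensional panel data. {\it Ann. Statist.} 50.
\item Gong, S., Wu, Y. and Xu, J. (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.
\item Gowers, W. T. (2008). Quasirandom groups. {\it Combin. Probab. Comput.} 17.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it J. Multivariate Anal.} 14.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Heiny, J., Hu, X. and Seo, F. (2026). Non-Gaussian fluctuations for traces of squared sample correlation matrices in high dimensions. arXiv:2608.05871.
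\item Hills, M. (1969). On looking at large correlation matrices. {\it Biometrika} 56.
\item Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. {\it Ann. Appl. Probab.} 14.
\item Jiang, T. and Pham, T. (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.
\item Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. {\it Ann. Statist.} 46.
\item Li, D. and Xue, L. (2015). Joint limiting laws for high-dimensional independence tests. arXiv:1512.08819.
\item Mao, G. (2014). A new test of independence for high-dimensional data. {\it Statist. Probab. Lett.} 93.
\item Schott, J. R. (2005). Testing for complete independence in high dimensions. {\it Biometrika} 92.
\item Schweder, T. and Spj{\o}tvoll, E. (1982). Plots of $P$-values to evaluate many tests simultaneously. {\it Biometrika} 69.
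\item Yao, S., Zhang, X. and Shao, X. (2018). Testing mutual independence in high dimension via distance covariance. {\it J. R. Stat. Soc. B} 80.
\item Zhao, P. and Ma, H. (2026). Adaptive L-tests for high dimensional independence. arXiv:2601.19688.
\end{list}
}

\end{document}
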